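# Post-Nonlinear Multiview Analysis: Generic Identifiability and a Sharp Dimension Threshold for the Latent Domain

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiview analysis seeks the latent components that two descriptions of the same data have in common. Lyu and Fu proved that, when each view is a linear mixture followed by unknown channel-wise distortions, matching the views removes the distortions. Their theorem needs all view-specific components to vary freely. We show that this freedom is unnecessary. Assume jointly generic mixing matrices of full column rank, latent components with no affine relation, and an explicit bound on the number of channels. We prove that exact matching linearizes every channel it uses, and recovers the shared components up to an affine map, in two settings. In the first, the nonlinearities are smooth, and the latent domain is any connected set whose open pieces have Hausdorff dimension greater than one in each view and positive dimension in the shared components. In the second, the nonlinearities are merely continuous, and the domain is parametrized analytically over a connected open set, with rank everywhere at least two in each view. The view-specific components may thus be functions of the shared ones, or of each other. The threshold is sharp: on a certain analytic curve that meets all other assumptions, identification fails with probability one.**

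***Index Terms*—Multiview analysis, post-nonlinear mixtures, identifiability, Hausdorff dimension, functional equations**

## I. Introduction

Two sensor arrays that observe the same scene record a shared signal together with interference of their own. Under a linear mixture model, canonical correlation analysis (CCA) recovers the shared subspace however strong the interference is [3]. Real sensors, however, also distort their inputs. Lyu and Fu [1], [2] modeled this by an unknown nonlinearity on each channel, and showed that a nonlinear form of CCA undoes it. Their proof differentiates with respect to each interference component separately. It therefore requires these components to fill an open set while the shared signal stays fixed, and a view with $M$ channels needs about $\sqrt{2M}$ of them.

Later work has extended this theory in several directions. A finite-sample analysis appears in [4]. The null-space criterion of [5] lets some components be completely dependent, but still needs about $\sqrt{2M}$ locally free ones. General nonlinear mixtures are treated in [6] under independence and in [7] under conditional independence, with recovery up to an invertible nonlinear map. Han, Matthes and Shen [8], [9] obtain affine or subspace recovery under Gaussian or Lancaster-type latent laws. None of these results gives affine recovery when many latent components are nonlinear functions of only two underlying variables.

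This paper makes two contributions. First, for generic mixing matrices and under a bound on the number of channels, we replace free variation by a dimension condition that does not grow with the size of the model. For smooth nonlinearities on a connected, affinely spanning domain, it suffices to have local dimension greater than one in each view and positive local dimension in the shared signal. For continuous nonlinearities, it suffices that the domain be a connected, affinely spanning analytic surface immersed in each view. Second, we give counterexamples. They show that dimension one does not suffice, and that the channel bound is exact for one shared component on bounded domains with no polynomial relation.

## II. Background

### A. The Multiview Model

Let $s\in\mathbb R^K$, $K\ge1$, be the shared components, and let $c^{(q)}\in\mathbb R^{R_q}$ be the components specific to view $q$. The model of [1] is

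$$y^{(q)}=g^{(q)}\big(A^{(q)}z^{(q)}\big),\qquad z^{(q)}=(s,c^{(q)}),\qquad q=1,2. \tag{1}$$

Here $A^{(q)}\in\mathbb R^{M_q\times n_q}$ with $n_q=K+R_q\le M_q$, and $g^{(q)}$ applies an unknown invertible function to each entry. The vector $z=(s,c^{(1)},c^{(2)})$ takes values in a *latent domain* $\mathcal Z\subseteq\mathbb R^n$, where $n=K+R_1+R_2$.

The population criterion seeks matrices $B^{(q)}\in\mathbb R^{K\times M_q}$ and invertible entry-wise maps $f^{(q)}$ such that

$$B^{(1)}f^{(1)}(y^{(1)})=B^{(2)}f^{(2)}(y^{(2)})\quad\text{for all }z\in\mathcal Z, \tag{2}$$

and such that this common output has zero mean and identity covariance. The zero-mean constraint comes from the implementation in [1]. Our positive results use the normalization only to show that the recovered affine map is nonsingular.

In [1, Theorem 1], the entries of $c^{(1)}$ and $c^{(2)}$, together with any one entry of $s$, must be *ubiquitously unanchored*: each can take all its values while the others are held fixed. The theorem also assumes generic mixing, $M_q\le R_q(R_q+1)/2$, and that $B^{(q)}$ has no zero entry. It concludes that each composition $f_i^{(q)}\circ g_i^{(q)}$ is affine. The proof in [2] uses second derivatives.

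### B. Additive Functional Equations

Each row of (2) has the form $\sum_m H_m(u_m)=0$, where the $u_m$ are linear forms in $z$. On an open domain with pairwise independent forms, continuous solutions are locally polynomial. This is a classical fact about ridge functions [10].

On a curved surface, such an identity is an *abelian relation* of a web [11], [12]. It need not be polynomial, as the five-term identity of the dilogarithm shows. Webs defined by generic functions have no nontrivial relations [12], but that fact does not apply here. Our surface is fixed and arbitrary, only the linear forms are generic, and linear relations always exist.

## III. Nonlinear Multiview Analysis on Low-Dimensional Domains

### A. A Channel-Wise Formulation

Number the channels of both views by $m=1,\dots,M$, where $M=M_1+M_2$. If channel $m$ belongs to view $q$, let $w_m^\top$ be its row of $A^{(q)}$. Put $u_m(z)=w_m^\top z^{(q)}$ and $h_m=f_m\circ g_m$. Let $b_m$ be the $m$th column of $[B^{(1)},-B^{(2)}]$. Then (2) becomes

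$$\sum_{m=1}^M b_m\,h_m(u_m(z))=0,\qquad z\in\mathcal Z. \tag{3}$$

We make two standing assumptions. The domain $\mathcal Z$ is fixed and lies in no affine hyperplane. The pair $(A^{(1)},A^{(2)})$ is drawn from a jointly absolutely continuous distribution. "Smooth" always means $C^\infty$.

### B. Nonlinearity Removal

The following notion takes the place of free variation.

**Definition 1 (Thick Domain)** *The domain $\mathcal Z$ is thick if, for every open set $O$ that meets it, the projections of $\mathcal Z\cap O$ to $z^{(1)}$ and to $z^{(2)}$ have Hausdorff dimension greater than one, and its projection to $s$ has positive Hausdorff dimension.*

Let $\mathcal P_k^{(q)}$ be the space of functions on $\mathcal Z$ given by polynomials in $z^{(q)}$ of degree at most $k$. Put $\mathcal L_k=\mathcal P_k^{(1)}+\mathcal P_k^{(2)}$. Our channel condition is that, for $q=1,2$ and all $k\ge2$,

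$$M_q\le\dim\frac{\mathcal P_k^{(q)}+\mathcal L_{k-1}}{\mathcal L_{k-1}},\qquad M\le\dim\frac{\mathcal L_k}{\mathcal L_{k-1}}. \tag{4}$$

Suppose that no nonzero polynomial vanishes on $\mathcal Z$. Then these dimensions count monomials, and multiplication by $s_1$ shows that they are nondecreasing in $k$. In that case (4) is equivalent to

$$M_q\le\binom{n_q+1}{2},\qquad M\le\binom{n_1+1}{2}+\binom{n_2+1}{2}-\binom{K+1}{2}. \tag{5}$$

**Theorem 1 (Nonlinearity Removal)** *Consider the model (1) under the standing assumptions and (4), in either of the following settings.*

*(i) The domain $\mathcal Z$ is connected and thick. Each $h_m$ is smooth on an open set containing $u_m(\mathcal Z)$.*

*(ii) The domain is $\mathcal Z=\phi(T)$, where $T\subseteq\mathbb R^d$ is open and connected and $\phi$ is real analytic. For $q=1,2$, the $z^{(q)}$-part $\phi^{(q)}$ of $\phi$ has Jacobian rank at least two everywhere. Each $h_m$ is continuous.*

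*Then, with probability one, every solution of the criterion with the stated regularity has two properties. First, $h_m$ is affine on $u_m(\mathcal Z)$ whenever $b_m\ne0$. Second, for a nonsingular matrix $\Theta$ and a constant vector $\beta$,*

$$B^{(q)}f^{(q)}(y^{(q)})=\Theta s+\beta\quad\text{on }\mathcal Z,\qquad q=1,2.$$

*The exceptional set of mixing matrices depends on neither the distortions nor the solution.*

Setting (ii) contains the theorem of [1], when its domains are read as connected open sets and its mixing matrices as jointly generic. To see this, take $\phi$ to be the identity and note that $M_q\le R_q(R_q+1)/2$ implies (5). The setting also covers shared components on a parabola, as in the experiment of [1]. There (4) follows by fixing $s$ and counting monomials in $c^{(1)}$ and in $c^{(2)}$.

The main gain is in dimension. The theorem of [1] needs $R_1+R_2+1$ freely varying coordinates. Theorem 1 shows that a suitable surface, or even a fractal of dimension slightly above one, obeys the same bound (5) as an open subset of $\mathbb R^n$.

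### C. Sharpness

For the next statement, give $z$ any law with finite second moments that charges every nonempty open piece of $\mathcal Z$.

**Proposition 1 (Limits of Nonlinearity Removal)** *In each case below, with probability one, the criterion has a solution in which all $b_m$ are nonzero and some $h_m$ is not affine on $u_m(\mathcal Z)$.*

*(a) The domain is the curve $\{(e^{\lambda_1t},\dots,e^{\lambda_nt}):t>0\}$, where the $\lambda_i>0$ are linearly independent over $\mathbb Q$. Here all $h_m$ can be smooth, with an output that is not an affine function of $s$.*

*(b) We have $K=1$, the domain is bounded and connected, and (4) fails at $k=2$. Here all $h_m$ can be smooth.*

*(c) The domain is $[0,1]^n\cup[-1,0]^n$, and the mixing matrices have positive entries. Here all $h_m$ can be continuous.*

No nonzero polynomial vanishes on the curve in (a). Under (5), it meets every hypothesis of setting (i), except that its dimension in each view equals one. So "greater than one" cannot be weakened to "at least one," and rank two in (ii) cannot be lowered to rank one.

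Part (b) shows that (5) is exact for $K=1$ on the bounded domains of Theorem 1 that satisfy no polynomial relation. The domain in (c) is connected and thick when $n_1,n_2\ge2$. Hence continuity alone is not enough in setting (i).

## IV. Proofs

We first study (3) for formal power series in two variables. The main step shows that, after a normalization, the $k$th Taylor coefficient of a channel function is a polynomial in that channel's mixing weights, of degree at most a constant minus $k$. It must therefore vanish for large $k$.

### A. Formal Relations

Let $\mathbb K$ be a field of characteristic zero and let $t=(t_1,t_2)$. For a series $v$ with $v(0)=0$, write $\bar v$ for its linear part, and put

$$D_v=(\partial_2v)\partial_1-(\partial_1v)\partial_2 .$$

This derivation annihilates every series $G(v)$, and $D_vu=-D_uv$. If $\bar v\neq0$, the quotient of the power series ring by $(v)$ is a power series ring in one variable $x$. On this quotient, $D_v$ acts as a unit times $d/dx$.

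Fix a subfield $\mathbb E\subseteq\mathbb K$. Let $\theta\in\mathbb E[[t]]^\nu$ satisfy $\theta(0)=0$ and have Jacobian rank two at $0$. A series $v\in\mathbb E[[t]]$ with $v(0)=0$ and $\bar v\ne0$ is called *bent* if

$$\{w\in\mathbb E^\nu:\ v\text{ divides }w^\top\theta\}$$

has codimension at least two. Geometrically, $\theta$ does not map the curve $v=0$ into a line.

**Lemma 1** *Let $v_1,\dots,v_J$ be bent. Let $u=w^\top\theta$, where the entries of $w\in\mathbb K^\nu$ are algebraically independent over $\mathbb E$. Suppose that $H\in\mathbb K[[x]]$ and that $H(u)$ is a finite sum of terms $\gamma\,G(v_j)$, with $\gamma\in\mathbb E[[t]]$ and $G\in\mathbb K[[x]]$. Then $H$ is a polynomial.*

*Proof:* The case $J=0$ is trivial. Otherwise write $D_j=D_{v_j}$ and $\ell_j(w)=(D_ju)(0)$. Each $\ell_j$ is a nonzero linear form, since $\theta$ has rank two.

*Step 1: Elimination.* We use a version of Abel's method [12] that avoids division. Collect in a vector $\boldsymbol\gamma$ the multipliers of the terms involving $v_1$. Since $\mathbb E[[t]]$ is Noetherian, some $D_1^{e_1}\boldsymbol\gamma$ with $e_1\ge1$ is an $\mathbb E[[t]]$-linear combination of the $D_1^i\boldsymbol\gamma$ with $i<e_1$. Thus an operator

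$$L_1=D_1^{e_1}+\sum_{i<e_1}\eta_iD_1^i,\qquad \eta_i\in\mathbb E[[t]],$$

annihilates all terms involving $v_1$. It turns every other term into a finite sum of terms of the same form.

Repeating this for $v_2,\dots,v_J$ gives an operator $P=L_J\cdots L_1$ over $\mathbb E[[t]]$, of order $r=\sum_je_j$, with

$$0=P[H(u)]=\sum_{l=0}^r p_l(t;w)\,H^{(l)}(u),\qquad p_r=\prod_j(D_ju)^{e_j}. \tag{6}$$

By the chain rule, the Taylor coefficients of $p_l$ lie in $\mathbb E[w]$ and are homogeneous of degree $l$.

*Step 2: Recursions.* Put $a_k=H^{(k)}(0)$. Let $Y$ be a vector field over $\mathbb E[[t]]$, and let $N,i\ge0$. Apply $Y^iD_u^N$ to (6) and set $t=0$. Since $D_u$ annihilates each $H^{(l)}(u)$, we obtain

$$(D_u^Np_r)(0)\,\big((Yu)(0)\big)^i\,a_{r+i}=\sum_{k<r+i}\xi_k(w)\,a_k. \tag{7}$$

Each $\xi_k\in\mathbb E[w]$ is zero or homogeneous of degree $N+k$. The coefficient on the left is zero or homogeneous of degree $N+r+i$.

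For $N=0$ and $Y=D_1$, the left coefficient is $\ell_1^i\prod_j\ell_j^{e_j}\neq0$. Hence $a_0,\dots,a_{r-1}$ determine a solution of (6).

Equation (6) is a linear system in the $a_k$ over $\mathbb E(w)$, with finitely many terms in each equation. It suffices to prove that its solutions over $\mathbb E(w)$ are polynomials. Indeed, these form a finite-dimensional space, so their degrees then have a common bound. Applying arbitrary $\mathbb E(w)$-linear maps $\mathbb K\to\mathbb E(w)$ to the $a_k$ transfers this bound to solutions over $\mathbb K$.

So take a solution over $\mathbb E(w)$, scaled so that $a_0,\dots,a_{r-1}\in\mathbb E[w]$. By the recursion just used, the denominator of every $a_k$ is a product of powers of the $\ell_j$.

*Step 3: The denominators cancel.* Fix $j$. Choose $w^0\in\mathbb E^\nu$ with $\ell_j(w^0)=0$ such that $u^0=(w^0)^\top\theta$ has nonzero linear part and is divisible by no $v_i$. This is possible because finitely many subspaces of codimension at least two cannot cover a hyperplane over an infinite field.

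Each $D_iu^0=-D_{u^0}v_i$ is nonzero modulo $u^0$. Otherwise $v_i$ would be constant, hence zero, modulo $u^0$. Both series have order one, so they would differ by a unit factor, contrary to the choice of $w^0$.

The quotient by $(u^0)$ is an integral domain, so $p_r(t;w^0)$ is nonzero in it. Let $N$ be its order there. Then $(D_u^Np_r)(0)$ is nonzero at $w=w^0$. Choose $Y\in\{\partial_1,\partial_2\}$ with $(Yu^0)(0)\ne0$.

With these choices, the left coefficient in (7) is nonzero at $w^0$ for every $i$. It is therefore not divisible by $\ell_j$. By induction on $k$, no $a_k$ has $\ell_j$ in its reduced denominator. Since $j$ was arbitrary, all $a_k$ lie in $\mathbb E[w]$.

*Step 4: Degrees.* Use (7) again with $N=0$ and $Y=D_1$, and set $\deg0=-\infty$. For $k\ge r$, homogeneity gives

$$\deg a_k+k\le\max_{l<k}(\deg a_l+l).$$

So $\deg a_k+k$ is bounded above. A nonzero polynomial has nonnegative degree, and hence $a_k=0$ for all large $k$. ∎

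We now apply this to the two views. Let $\psi\in\mathbb K[[t]]^n$ satisfy $\psi(0)=0$, and denote its parts corresponding to $s$ and $z^{(q)}$ by $\psi_s$ and $\psi^{(q)}$. Call $\psi$ *admissible* if, at $0$, both $\psi^{(q)}$ have Jacobian rank two and $\psi_s$ has nonzero Jacobian.

**Lemma 2** *Let $\psi$ be admissible, and let $\mathbb K_0$ be the field generated by its coefficients. Suppose that the entries of $w_1,\dots,w_M$ are jointly algebraically independent over $\mathbb K_0$. Put $u_m=w_m^\top\psi^{(q)}$ for channels $m$ of view $q$. If $\sum_mH_m(u_m)=0$ with $H_m\in\mathbb K[[x]]$, then every $H_m$ is a polynomial.*

*Proof:* By symmetry, it suffices to treat channel $1$ of view $1$. Take $\theta=\psi^{(1)}$ and $\mathbb E=\mathbb K_0(w_2,\dots,w_M)$. Let $W_q$ be the $\mathbb K_0$-span of the entries of $\psi^{(q)}$. By admissibility, the two coefficients of each $\bar u_m$ are algebraically independent over $\mathbb K_0$.

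*Case 1: $\dim W_1\ge3$.* There is a nonzero $\omega\in W_1$ with $\bar\omega=0$. For $m\ne1$, the generic form $\bar u_m$ cannot divide the lowest homogeneous part of $\omega$, which is defined over $\mathbb K_0$. Thus $\omega$ is nonzero modulo $u_m$, with order at least two. Some other element of $W_1$ has order one modulo $u_m$. The two are linearly independent in the quotient, so $u_m$ is bent. Lemma 1 now applies.

*Case 2: $\dim W_1=2$.* Change formal coordinates over $\mathbb K_0$ so that $W_1$ consists of the linear forms in $t$. We claim that either $W_2=W_1$ or every channel of view $2$ is bent.

Suppose that a channel $v=\bar v+\rho$ of view $2$ is not bent. Then $v$ divides a nonzero linear form. Hence $v$ and $\bar v$ differ by a unit factor, and $\bar v$ divides $\rho$. Writing $\bar v=\alpha_1t_1+\alpha_2t_2$, we find that every homogeneous part of $\rho$ vanishes at $(\alpha_2,-\alpha_1)$. These are polynomial equations over $\mathbb K_0$ in the weights of $v$. By algebraic independence, they hold for every element of $W_2$.

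Let $\sigma$ be an entry of $\psi_s$ with nonzero linear part. It lies in $W_1\cap W_2$, so it is linear. If $W_2\ne W_1$, we can choose $v^0=\bar v^0+\rho^0\in W_2$ with $\rho^0\ne0$ and $\bar v^0$ not proportional to $\sigma$, since this only requires avoiding two proper subspaces. Apply the equations to $v^0+\lambda\sigma$ for all $\lambda\in\mathbb K_0$. They show that every homogeneous part of $\rho^0$ vanishes on infinitely many lines through the origin. This forces $\rho^0=0$, a contradiction. The claim follows.

Every channel $m\ne1$ is thus linear or bent. Apply to the relation the product of the $D_{u_m}$ over the linear channels $m\neq1$. These operators have constant coefficients and commute, so those channels disappear. The term $H_1(u_1)$ becomes a nonzero constant times $H_1^{(N)}(u_1)$, where $N$ is the number of operators. All remaining terms have the form required in Lemma 1. Hence $H_1^{(N)}$ is a polynomial, and so is $H_1$. ∎

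To pass from Taylor series to functions, we need a statement that is uniform in $\psi$.

**Lemma 3** *There is an integer $\Delta$, depending only on $K,R_1,R_2,M_1,M_2$, such that every relation in Lemma 2 with $\mathbb K=\mathbb R$ satisfies*

$$\prod_{k=1}^{\Delta}H_m^{(k)}(0)=0\quad\text{for all }m.$$

*Proof:* Otherwise, for some fixed $m$, there is a counterexample for every $\Delta$. Take their coefficient-wise ultraproduct along a nonprincipal ultrafilter. By Łoś's theorem [13], a first-order statement that holds in all but finitely many factors holds in the ultraproduct.

We obtain a field of characteristic zero, an admissible $\psi$, weights $w$, and series $H_1,\dots,H_M$. The relation persists, because each of its Taylor coefficients is a polynomial equation in finitely many of these data.

Algebraic independence also persists. It is the following family of first-order statements, one for each integer polynomial $F$ in the weights and finitely many coefficients of $\psi$: if $F(\psi,w)=0$, then all coefficients of $F(\psi,\cdot)$ vanish.

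Finally, $H_m^{(k)}(0)\ne0$ for every $k\ge1$, since this holds in all factors with $\Delta\ge k$. This contradicts Lemma 2. ∎

### B. Two Tools for Real Relations

A *test surface at $z$* is a smooth germ $(\mathbb R^2,0)\to(\mathbb R^n,z)$ whose Taylor series, without its constant term, is admissible. The Taylor coefficients of countably many test surfaces generate a countable field. With probability one, the mixing weights are algebraically independent over this field. Lemma 3 then applies on all these surfaces at once, to all formal relations. We use it together with the following observation.

**Lemma 4** *If $H$ is smooth on an interval and $\prod_{k=1}^\Delta H^{(k)}$ vanishes on a dense subset, then $H$ is a polynomial on that interval.*

*Proof:* By continuity, the product vanishes everywhere. Suppose that $H^{(\Delta)}$ has no zero on some subinterval. By Rolle's theorem, every lower derivative has finitely many zeros there, which is a contradiction. So $H^{(\Delta)}\equiv0$. ∎

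The second tool rests on Rado's theorem [14]: subsets $S_1,\dots,S_M$ of a finite-dimensional vector space have linearly independent representatives if and only if, for every $j$, any $j$ of them together span dimension at least $j$.

**Lemma 5** *Under (4), the following hold with probability one.*

*(a) If polynomials $H_m$ satisfy $\sum_mH_m(u_m)=0$ on $\mathcal Z$, then all $H_m$ are affine.*

*(b) The span of any linearly dependent subfamily of the forms $u_m$ contains all linear forms in $z^{(1)}$ or all linear forms in $z^{(2)}$.*

*Proof:* The $k$th powers of linear forms in $z^{(q)}$ span the homogeneous polynomials of degree $k$ in $z^{(q)}$. By (4) and Rado's theorem, for each $k\ge2$ there are weights for which $u_1^k,\dots,u_M^k$ are independent modulo $\mathcal L_{k-1}$. Independence is witnessed by a minor that is polynomial in the weights. It therefore holds almost surely, for all $k$ at once. A relation of maximal degree $k\ge2$ would contradict it. This proves (a).

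The same reasoning shows that, almost surely, a subfamily is independent whenever it has at most $n_q$ forms from each view $q$ and at most $n$ forms in total. A dependent subfamily must therefore contain $n_q$ independent forms from some view $q$, or $n$ independent forms overall. This proves (b). ∎

### C. Proof of Theorem 1

Any row of (3) reads

$$\sum_mH_m(u_m(z))=0,\qquad z\in\mathcal Z, \tag{8}$$

where $H_m$ is $h_m$ multiplied by the corresponding entry of $b_m$.

It suffices to show that every $H_m$ is affine on $u_m(\mathcal Z)$. For then $h_m$ is affine whenever $b_m\ne0$, and the two sides of (2) are affine in $z^{(1)}$ and $z^{(2)}$, respectively. Since $\mathcal Z$ lies in no hyperplane, the coefficients of $c^{(1)}$ and $c^{(2)}$ vanish. The output is thus $\Theta s+\beta$, and its identity covariance forces $\Theta$ to be nonsingular.

**Setting (i).** We first construct test surfaces that depend only on $\mathcal Z$.

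Let $O$ be an open set meeting $\mathcal Z$. Among all open $O'\subseteq O$ and embedded smooth submanifolds $X$ with $\emptyset\ne\mathcal Z\cap O'\subseteq X$, choose a pair that minimizes $d=\dim X$. Put $E=\mathcal Z\cap O'$. Thickness gives $d\ge2$.

If a smooth function on an open part of $X$ vanishes at all points of $E$ in that part, then so does its differential. Otherwise an open piece of $\mathcal Z$ would lie in a manifold of dimension $d-1$. Iterating in a chart shows that all derivatives of the function vanish at those points.

We use Federer's form of the Morse–Sard theorem [15, Theorem 3.4.3]. For a $C^k$ map on an open subset of $\mathbb R^d$ and an integer $0\le\nu<d$, the image of the set where the rank is at most $\nu$ has zero Hausdorff measure in dimension $\nu+(d-\nu)/k$. For a smooth map, this image therefore has dimension at most $\nu$.

Consider three closed subsets of $X$: the two on which the projection to $z^{(q)}$ has rank at most one, and the one on which the projection to $s$ has rank zero. By Federer's theorem and thickness, each meets $E$ in a set that is nowhere dense in $E$. So some $z\in E$ avoids all three. A surface in $X$ through $z$, with generic tangent plane, is then a test surface. Every smooth function that vanishes on $\mathcal Z$ near $z$ has zero Taylor series on it.

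Let $O$ run through the members of a countable base that meet $\mathcal Z$. This gives countably many test surfaces, with base points dense in $\mathcal Z$. At each base point $z$, (8) yields a formal relation among the Taylor series of the functions $x\mapsto H_m(u_m(z)+x)$. With probability one, Lemma 3 gives

$$\prod_{k=1}^\Delta H_m^{(k)}(u_m(z))=0$$

at all base points, for all smooth solutions.

Since $\mathcal Z$ is connected, $u_m(\mathcal Z)$ is an interval, and the images of the base points are dense in it. By Lemma 4, each $H_m$ is a polynomial on this interval. By Lemma 5(a), it is affine.

**Setting (ii).** Regard the $u_m$ as analytic functions on $T$, and put

$$T_0=\{t\in T:\ du_m(t)\text{ and }du_j(t)\text{ are linearly independent for all }m\ne j\}.$$

By the rank assumption, any fixed point belongs to $T_0$ almost surely. So $T_0$ is open and dense, and its complement lies in the zero set of a nonzero analytic function.

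*Step 1: Smoothness on $u_m(T_0)$.* We use the classical device of integrating a functional equation [16]. Near a point of $T_0$, choose coordinates $(x,y,\dots)$ with $x=u_m$ and $\partial_yu_j\ne0$ for all $j\ne m$. Freeze the other coordinates. Multiply (8) by a smooth bump $\chi(y)$ with small support and integral one, and integrate in $y$.

In the $j$th term, substitute $\zeta=u_j(x,y)$, with local inverse $y=y_j(x,\zeta)$. This gives

$$H_m(x)=-\sum_{j\ne m}\int H_j(\zeta)\,\chi(y_j(x,\zeta))\,|\partial_\zeta y_j(x,\zeta)|\,d\zeta .$$

The right side is smooth in $x$. Hence $H_m$ is smooth on the open set $u_m(T_0)$.

*Step 2: Local affinity.* The shared part of $\phi$ is analytic and nonconstant, so its Jacobian is nonzero on a dense open set. At a countable dense set of such points, restrict $\phi$ to generic planes to obtain test surfaces. These choices depend only on $\phi$.

By Lemmas 3 and 4, almost surely, each $H_m$ is a polynomial on $u_m(U)$ for every ball $U\subseteq T_0$. The resulting polynomial identity extends from $U$ to $T$ by analyticity. Lemma 5(a) shows that the polynomials are affine.

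For $t\in T_0$, put $\alpha_m(t)=H_m'(u_m(t))$. Since $\mathcal Z$ lies in no hyperplane, the extended identity gives

$$\sum_m\alpha_m(t)\,u_m=0\quad\text{as a linear form on }\mathbb R^n. \tag{9}$$

It remains to exclude breaks between the affine pieces.

*Step 3: Exceptional values are countable.* Put $E_m=u_m(T)\setminus u_m(T_0)$. We use the following fact [17, Chs. IV and VII]: a relatively closed set of zero $(d-1)$-dimensional Hausdorff measure $\mathcal H^{d-1}$ cannot disconnect a connected open subset of $\mathbb R^d$.

If $x\in E_m$ is not an endpoint of the interval $u_m(T)$, then the level set $\{u_m=x\}$ disconnects $T$. It therefore has positive $\mathcal H^{d-1}$ measure. These level sets are disjoint subsets of $T\setminus T_0$.

The zero set of a nonzero analytic function is covered by countably many smooth hypersurfaces, because at each zero some derivative vanishes and has nonzero gradient. Thus $\mathcal H^{d-1}$ is $\sigma$-finite on $T\setminus T_0$. It follows that $E_m$ is countable.

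*Step 4: The slopes agree.* Let $I(t)=\{m:u_m(t)\in E_m\}$. Let $\Sigma$ be the set of $t$ for which the forms indexed by $I(t)$ are linearly dependent. Since $I(t')\subseteq I(t)$ for $t'$ near $t$, the set $\Sigma$ is closed in $T$.

If $t\in\Sigma$, Lemma 5(b) shows that, for some $q$, the values $u_m(t)$ with $m\in I(t)$ determine $\phi^{(q)}(t)$. By Step 3, $\Sigma$ therefore lies in countably many fibers of $\phi^{(1)}$ and $\phi^{(2)}$. By the rank assumption, each fiber lies locally in a submanifold of codimension two. Hence $\mathcal H^{d-1}(\Sigma)=0$, and $T\setminus\Sigma$ is connected.

Near any $t\notin\Sigma$, the slopes $\alpha_m$ with $m\notin I(t)$ are constant on $T_0$. The other slopes are determined by them through (9), since the forms indexed by $I(t)$ are independent. So $(\alpha_1,\dots,\alpha_M)$ extends from the dense set $T_0$ to a locally constant function on $T\setminus\Sigma$. By connectedness, it is constant.

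Finally, $H_m(x)-\alpha_mx$ is continuous on the interval $u_m(T)$ and locally constant outside the countable set $E_m$. Its range is both countable and connected, so it is constant. ∎

### D. Proof of Proposition 1

Take $B^{(q)}=[I_K,0](A^{(q)})^\dagger$. Each entry is a rational function of $A^{(q)}$ that is not identically zero, as one sees by permuting the rows of $[I_{n_q},0]^\top$. Almost surely, then, all entries are nonzero and $B^{(q)}A^{(q)}z^{(q)}=s$.

In each case we construct increasing functions $h_m$ that satisfy (3) and give an output with nonsingular covariance. We then set $f_m=h_m\circ g_m^{-1}$. Centering and whitening the output yields a solution of the criterion.

(a) Denote the curve by $z(t)$. Each $u_m(t)$ is a nonzero sum of growing exponentials. Thus $|u_m(t)|\to\infty$, and $u_m'(t)\ne0$ for large $t$. For sufficiently large $t_0$, each $u_m$ maps $(t_0,\infty)$ diffeomorphically onto a half-line disjoint from $u_m((0,t_0])$.

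Let $\tau$ be an increasing smooth diffeomorphism of $(0,\infty)$ that is not the identity, but equals the identity outside a compact subset of $(t_0,\infty)$. Define $h_m=u_m\circ\tau\circ u_m^{-1}$ on the half-line, and $h_m(x)=x$ elsewhere. Then $h_m$ is smooth, increasing and not affine, and

$$h_m(u_m(t))=u_m(\tau(t))\quad\text{for all }t>0.$$

Both views therefore output $s(\tau(t))$. This agrees with $s(t)$ on $(0,t_0]$, where $s$ affinely spans $\mathbb R^K$, but it does not agree everywhere. So it is not an affine function of $s(t)$.

(b) The failure of (4) at $k=2$ makes the $u_m^2$ linearly dependent modulo $\mathcal L_1$. Almost surely, $\mathcal L_1$ is spanned by $1$ and the $u_m$. Hence $\sum_mp_m(u_m)=0$ on $\mathcal Z$ for some polynomials $p_m$ of degree at most two, not all affine.

Put $h_m(x)=x+\varepsilon p_m(x)/b_m$ on a compact interval containing $u_m(\mathcal Z)$. Then (3) holds. For small $\varepsilon\ne0$, the output has positive variance, and each $h_m$ has positive derivative and extends to a smooth increasing function on $\mathbb R$.

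(c) Put $h_m(x)=x+\max(x,0)$. Both views output $2s$ on the positive cube and $s$ on the negative cube. ∎

## V. Examples

In the examples below, the numbers $\lambda_{q,i}$ are linearly independent over $\mathbb Q$.

### A. Interference Determined by the Shared Signal

Take $K=2$ and $R_1=R_2=3$, the sizes used in the experiments of [1]. Let $s\in(0,1)^2$ and $c_i^{(q)}=\exp(\lambda_{q,i}s_1)$. No interference component can move while $s$ is fixed, so the theorem of [1] does not apply.

Distinct monomials in $z$ are linearly independent on this surface. Theorem 1(ii) therefore gives affine recovery for continuous nonlinearities whenever $5\le M_q\le15$ and $M_1+M_2\le27$. For comparison, [1] allows at most six channels per view at these sizes, and needs seven free coordinates.

### B. A Fractal Latent Domain

Restrict $s$ in the previous example to a Sierpiński triangle. The domain is connected, and every open piece has dimension $\log3/\log2\approx1.585$ in each view and in $s$.

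A nonzero analytic function on the plane cannot vanish on a set of dimension greater than one. So there is still no polynomial relation. Theorem 1(i) gives recovery for smooth nonlinearities, with the same channel numbers.

### C. A Common Interferer

Take $K=1$, $R_1,R_2\ge1$ and $t\in(0,1)^2$. Let $s=t_1$ and $c_i^{(q)}=\exp(\lambda_{q,i}t_2)$, with $t$ uniformly distributed. The two interference vectors are functions of each other, so the independence conditions of [6] and [7] fail. Indeed, unrestricted encoders could match the views by extracting $t_2$ instead of $s$.

Under (5), Theorem 1(ii) shows that the channel-wise criterion nevertheless returns an affine function of $s$ alone.

## VI. Conclusion

Post-nonlinear multiview identification does not require freely varying view-specific components. With generic mixing and the channel condition (4), smooth nonlinearities are removed on every connected, affinely spanning, thick domain. Continuous nonlinearities are removed on connected, affinely spanning analytic domains of rank at least two in each view. A curve shows that dimension one is not sufficient in general.

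These results concern exact matching without noise. We have not determined which individual curves permit identification, or the exact channel bound when $K>1$.

## References

[1] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-based implementation," in *Proc. IEEE SAM*, 2020.

[2] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-assisted implementation," *IEEE Trans. Signal Process.*, vol. 68, 2020, arXiv:1909.09177.

[3] M. S. Ibrahim and N. D. Sidiropoulos, "Cell-edge interferometry: Reliable detection of unknown cell-edge users via canonical correlation analysis," in *Proc. IEEE SPAWC*, 2019.

[4] Q. Lyu and X. Fu, "Finite-sample analysis of deep CCA-based unsupervised post-nonlinear multimodal learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

[5] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022, arXiv:2210.07532.

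[6] Q. Lyu, X. Fu, W. Wang, and S. Lu, "Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective," in *Proc. ICLR*, 2022, arXiv:2106.07115.

[7] P. A. Karakasis and N. D. Sidiropoulos, "Revisiting deep generalized canonical correlation analysis," arXiv:2312.13455, 2023.

[8] Z. Han, S. Matthes, and H. Shen, "Provable affine identifiability of nonlinear CCA under latent distributional priors," arXiv:2510.04758, 2025.

[9] Z. Han, S. Matthes, and H. Shen, "Provable subspace identification of nonlinear multi-view CCA," arXiv:2602.23785, 2026.

[10] A. Pinkus, *Ridge Functions*. Cambridge University Press, 2015.

[11] J. V. Pereira and L. Pirio, "An invitation to web geometry," arXiv:1107.0595, 2011.

[12] L. Pirio, "Abelian functional equations, planar web geometry and polylogarithms," arXiv:math/0212146, 2002.

[13] C. C. Chang and H. J. Keisler, *Model Theory*, 3rd ed. North-Holland, 1990.

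[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[15] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[16] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.
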